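# Beyond submodularity: linear laws of the user information index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The user information index of a set of sensors is the dimension of the space spanned by their outputs and those output derivatives that do not involve the input. User-interface design for LTI systems has relied on this index being monotone and submodular. We ask which other homogeneous linear inequalities it satisfies. For at most four sensors, they are exactly the inequalities satisfied by arbitrary real subspaces. For five sensors, we give an explicit inequality that holds for every LTI system and fails for subspaces. A second five-sensor inequality holds for every controllable system and fails for an uncontrollable one. For every $p\ge5$, we give an inequality in $p$ sensors that does not follow from all subspace inequalities together with all inequalities for fewer sensors. For a controllable system with one task sensor, we also obtain a closed form for the information added by the sensors that overlap the task. We use it to solve a family of design problems from pairwise evaluations of the index.

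**Keywords:** user-interface design · sensor selection · relative degree · polymatroids · rank inequalities

## 1 Introduction

The *user information index*, introduced for interface design in [1], counts the state directions that an operator can reconstruct from a display. The operator reads each displayed output, differentiates it until the input is about to appear, and combines the results linearly. In [1], situation awareness and compatibility with the operator's trust both become constraints on this one set function. A design algorithm can evaluate the function on only a few of the exponentially many interfaces, so it depends on inequalities that relate one value to another.

The inequalities used so far are monotonicity and submodularity [1], as in much of the sensor selection literature [2]. They justify pruning and yield the logarithmic guarantee for greedy covering [3]. The proof of the search-space reduction in [1, Thm. 1] additionally uses inclusion–exclusion for three subspaces. That identity does not hold in general, and the example in Section 2 violates both the identity and the reduction. This raises the question of which inequalities the index does satisfy.

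Since the index is the dimension of a sum of subspaces, it inherits every *linear rank inequality*. For four subspaces, these are generated by monotonicity, submodularity, and Ingleton's inequality [4]–[6]. The five-subspace case was determined in [7], and new inequalities appear for every larger number of subspaces [8]. See [9] for recent work on the non-polyhedrality of linear rank cones. Further constraints are known for invariant subspaces. Their lattice is distributive exactly when the operator is cyclic [10], and generators of a module satisfy tropical Plücker relations at each prime [11]. These results do not directly cover the index, because a chain of derivatives that stops at the relative degree usually spans a non-invariant subspace.

Our approach shows that this stopping rule produces invariance in a quotient. We apply the standard feedback that linearizes one output [12]. It leaves the derivative chains of all sensors unchanged, and every chain that meets the chosen one becomes invariant modulo that chain. We combine this observation with a quantitative form of the distributivity result in [10]. To pass from a forbidden configuration to an unconditional inequality, we add nonnegative terms that vanish on the configuration. This idea is familiar from characteristic-dependent rank inequalities [13], [14].

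*We contribute: 1) explicit linear inequalities for the user information index that fail for subspaces, together with a proof that five is the least number of sensors for which such an inequality exists, and 2) for every $p\ge5$, an inequality in $p$ sensors that cannot be derived from linear rank inequalities and inequalities for fewer sensors.* Each of these inequalities is violated by an actual arrangement of real subspaces. Their independence from linear rank inequalities therefore does not depend on which of the latter are currently known.

Section 2 states the problems. Section 3 derives the inequalities, and Section 4 constructs the systems that establish their minimality. Section 5 gives an application to interface design, and Section 6 concludes.

## 2 Preliminaries and problem statement

A *polymatroid* is a monotone, submodular set function $g$ with $g(\emptyset)=0$. Inside set functions, commas denote unions and we omit the braces of singletons. We write

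$$
g(\mathcal P\mid\mathcal R)=g(\mathcal P,\mathcal R)-g(\mathcal R),\qquad
I(\mathcal P;\mathcal Q\mid\mathcal R)=g(\mathcal P\mid\mathcal R)+g(\mathcal Q\mid\mathcal R)-g(\mathcal P,\mathcal Q\mid\mathcal R),
$$

and drop $\mathcal R$ when it is empty. For a polymatroid both quantities are nonnegative, and

$$
I(\mathcal P;\mathcal Q\mid\mathcal R)\le\min\{g(\mathcal P),g(\mathcal Q)\}.\tag{1}
$$

The *rank function* of subspaces $W_1,\dots,W_p$ is the polymatroid $J\mapsto\dim\sum_{i\in J}W_i$. Angle brackets denote spans, and matrices act on row vectors from the right.

An invariant subspace of a linear operator is *cyclic* if the iterates of one vector span it. We use three standard facts:

- Invariant subspaces and quotients of a cyclic space are cyclic.
- The dimension of a cyclic space is the degree of its minimal polynomial.
- A space is cyclic exactly when no complex eigenvalue has two independent eigenvectors in it.

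We consider the plant

$$
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m.\tag{2}
$$

A *sensor* is a nonzero row $s\in\mathbb R^{1\times n}$. Its relative degree $\gamma(s)$ is the least $\gamma\ge1$ with $sA^{\gamma-1}B\ne0$. If there is none, we put $\gamma(s)=n$. Our inequalities cover this case, but none of our constructions needs it.

**Definition 1 (User information index [1]).** For a sensor $s$ and a set of sensors $\mathcal S$,

$$
V_s=\langle s,sA,\dots,sA^{\gamma(s)-1}\rangle,\qquad \Gamma(\mathcal S)=\dim\sum_{s\in\mathcal S}V_s.\tag{3}
$$

Given a catalogue $\mathscr S$, task sensors $\mathcal S_{\rm task}\subseteq\mathscr S$, and a trust parameter $k_{\rm trust}$, the design problem of [1] is

$$
\min_{\mathcal S\subseteq\mathscr S}|\mathcal S|\quad\text{subject to}\quad
\Gamma(\mathcal S,\mathcal S_{\rm task})=\Gamma(\mathcal S),\qquad\Gamma(\mathcal S)\ge k_{\rm trust}.\tag{4}
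$$

The first constraint expresses situation awareness.

**Definition 2 (Overlap).** A sensor $s$ *overlaps* a sensor $a$ if $I(a;s)>0$, that is, if $V_s\cap V_a\ne\{0\}$.

When $\mathcal S_{\rm task}=\{a\}$, the sensors that overlap $a$ form the set $\mathscr S_{\rm reduced}$ of [1].

**Definition 3 (Law).** A *law in $p$ sensors* is an inequality $\sum_{J}c_J\Gamma(J)\ge0$, with $J$ ranging over subsets of $\{1,\dots,p\}$, that holds for every plant (2) and every list of $p$ sensors.

Let $\mathcal K_p$ be the closed convex cone generated by the indices of all such lists. Define $\mathcal K_p^{\rm c}$ in the same way using only controllable plants, and $\mathcal L_p$ using rank functions of real subspaces. Then

$$
\mathcal K_p^{\rm c}\subseteq\mathcal K_p\subseteq\mathcal L_p.\tag{5}
$$

Laws are the homogeneous linear inequalities valid on $\mathcal K_p$. Linear rank inequalities are those valid on $\mathcal L_p$.

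*Illustrative example:* Take the jerk-controlled robot of [1] and switch off its camera motor. The unit rows $e_1,\dots,e_4$ measure position, velocity, acceleration, and camera heading. Thus $e_1A=e_2$, $e_2A=e_3$, $e_3A=e_4A=0$, and $B=e_3^\top$. Table 1 lists five sensors.

| Sensor | Row | $\gamma$ | $V_s$ |
|---|---|---|---|
| $a$ | $e_2$ | 2 | $\langle e_2,\ e_3\rangle$ |
| $s_1$ | $e_2+e_4$ | 2 | $\langle e_2+e_4,\ e_3\rangle$ |
| $s_2$ | $e_1+e_2$ | 2 | $\langle e_1+e_2,\ e_2+e_3\rangle$ |
| $s_3$ | $-e_1+e_2+e_4$ | 2 | $\langle -e_1+e_2+e_4,\ e_3-e_2\rangle$ |
| $b$ | $e_3+e_4$ | 1 | $\langle e_3+e_4\rangle$ |

*Table 1: Sensors for the illustrative example.*

For $i\ne j$ we have

$$
\Gamma(a,s_i)=3,\qquad\Gamma(s_i,s_j)=4,\qquad\Gamma(a,b)=\Gamma(s_1,b)=\Gamma(a,s_1,b)=3.\tag{6}
$$

Neither $s_2$ nor $s_3$ overlaps $s_1$, yet together they provide situation awareness for the task $\{s_1\}$. Situation awareness is therefore not determined by the part of an interface that lies in $\mathscr S_{\rm reduced}$, contrary to [1, Thm. 1]. We do not use that theorem. ∎

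**Problem 1.** For each inclusion in (5), find the least $p$ for which it is strict, and give a separating inequality.

**Problem 2.** Decide whether the laws in some bounded number of sensors, together with all linear rank inequalities, imply every law.

## 3 Laws imposed by the dynamics

### 3.1 Overlap via invariant subspaces

Fix a sensor $a$. A bar denotes the image in the quotient $\mathbb R^{1\times n}/V_a$, so that $\Gamma(\mathcal S\mid a)=\dim\sum_{s\in\mathcal S}\bar V_s$.

**Lemma 1 (Overlap forces invariance).** There is a matrix $F$ with the following properties.

a) $V_aF\subseteq V_a$, and $rF=rA$ for every row $r$ with $rB=0$.

b) For every sensor $s$, the space $\bar V_s$ lies in the cyclic $F$-invariant subspace generated by $\bar s$.

c) If $s$ overlaps $a$, then $\bar V_s$ equals that subspace, and the minimal polynomial $\mu_s$ of $\bar s$ has degree less than $\gamma(s)$.

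*Proof.* If $aA^tB=0$ for all $t$, take $F=A$. Then a) follows from the Cayley–Hamilton theorem. Otherwise, choose a column $w$ in the range of $B$ with $aA^{\gamma(a)-1}w=1$, and set

$$
F=A-w\,aA^{\gamma(a)}.
$$

If $rB=0$, then $rw=0$ and $rF=rA$. Hence $F$ sends each row spanning $V_a$ in (3) to the next one, and sends the last one to zero. This proves a).

For any sensor $s$, we have $sA^tB=0$ when $t\le\gamma(s)-2$. Thus $sF^t=sA^t$ for $t<\gamma(s)$, which gives b).

If $s$ overlaps $a$, some nonzero polynomial $h$ of degree less than $\gamma(s)$ satisfies $s\,h(F)\in V_a$. Then $\mu_s$ divides $h$, so the first $\gamma(s)$ iterates of $\bar s$ span all its iterates. ∎

Inside a cyclic space, invariant subspaces obey the distributive law. The next lemma bounds the error when they extend outside such a space. Its proof is in Appendix B.

**Lemma 2.** Let $X_1,X_2,X_3,Z$ be invariant subspaces of an operator on a finite-dimensional space, with $Z$ cyclic. Then

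$$
\dim\big(X_1\cap(X_2+X_3)\big)\le\dim(X_1\cap X_2)+\dim(X_1\cap X_3)+\dim\frac{X_2+X_3+Z}{Z}.\tag{7}
$$

**Proposition 1 (Sensors with a common overlap).** Let $\mathcal P,\mathcal Q,\mathcal R$ be sets of sensors whose members all overlap $a$. For every sensor $b$,

$$
I(\mathcal P;\mathcal Q,\mathcal R\mid a)\le I(\mathcal P;\mathcal Q\mid a)+I(\mathcal P;\mathcal R\mid a)+\Gamma(\mathcal Q,\mathcal R\mid a,b).\tag{8}
$$

If $(A,B)$ is controllable, the last term can be omitted, and

$$
\Gamma(\mathcal P\mid a)=\deg\operatorname{lcm}\{\mu_s:s\in\mathcal P\}.\tag{9}
$$

*Proof.* Let $X_1,X_2,X_3$ be the sums of the spaces $\bar V_s$ over $\mathcal P,\mathcal Q,\mathcal R$, respectively. They are invariant by Lemma 1c. Let $Z$ be the cyclic subspace generated by $\bar b$. Since $\bar V_b\subseteq Z$,

$$
\dim\frac{X_2+X_3+Z}{Z}\le\dim\frac{X_2+X_3+\bar V_b}{\bar V_b}=\Gamma(\mathcal Q,\mathcal R\mid a,b).
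$$

Lemma 2 now gives (8).

Suppose that $(A,B)$ is controllable. We claim that $M=X_1+X_2+X_3$ is cyclic. By Lemma 1c, each $\bar V_s$ in this sum is spanned by the classes of the rows $sA^t$ with $t\le\gamma(s)-2$. Every element of $M$ therefore has a representative annihilated by $B$.

Extend scalars to $\mathbb C$, and assume that $M$ contains independent eigenvectors $\bar r_1,\bar r_2$ for one eigenvalue $\lambda$. Choose representatives with $r_iB=0$. Then

$$
r_i(A-\lambda I)=r_i(F-\lambda I)=a\,h_i(A),\qquad \deg h_i<\gamma(a).
$$

Some nontrivial combination $r$ of $r_1,r_2$ has a corresponding polynomial $h$ with $h(\lambda)=0$. Write $h(z)=(z-\lambda)\tilde h(z)$ and put $r'=r-a\,\tilde h(A)$. Then $r'\ne0$ because $r\notin V_a$. Moreover, $r'A=\lambda r'$, and $r'B=0$ because $\deg\tilde h\le\gamma(a)-2$. This contradicts the Popov–Belevitch–Hautus test and proves the claim.

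Taking $Z=M$ in Lemma 2 removes the last term of (8). Finally, $X_1\subseteq M$ is cyclic, and its minimal polynomial is the least common multiple in (9). ∎

Equation (9) counts a union of roots, with multiplicity. Thus inclusion–exclusion does hold in a specific setting: for a controllable plant with one task sensor, among the sensors of $\mathscr S_{\rm reduced}$, and modulo the task.

### 3.2 A law in five sensors

Proposition 1 assumes that certain overlaps are nonzero. The following inequality needs no such assumption.

**Theorem 1 (Five-sensor law).** For every plant (2) and all sensors $a,b,s_1,s_2,s_3$,

$$
\begin{aligned}
I(a;s_1\mid b)\le{}&I(a;s_1)+I(s_1;s_2\mid a)+I(s_1;s_3\mid a)+I(s_2;s_3)\\
&+\Gamma(a\mid s_1,s_2)+\Gamma(a\mid s_1,s_3)+\Gamma(s_1\mid a,s_2,s_3)\\
&+\Gamma(s_2,s_3\mid a,b).
\end{aligned}\tag{10}
$$

If the plant is controllable, (10) holds without its last term.

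*Proof.* All terms on the right are nonnegative. By (1), it suffices to bound either $\Gamma(a)$ or $\Gamma(s_1)$ by their sum. Expanding the definitions gives, for $i\ne j$,

$$
\Gamma(a)=I(a;s_i)+I(a;s_j)+I(s_i;s_j\mid a)-I(s_i;s_j)+\Gamma(a\mid s_i,s_j).\tag{11}
$$

*Case 1: $I(a;s_j)=0$ for some $j\in\{2,3\}$.* Equation (11) for the pair $(1,j)$ gives

$$
\Gamma(a)\le I(a;s_1)+I(s_1;s_j\mid a)+\Gamma(a\mid s_1,s_j).
$$

*Case 2: $I(a;s_1)=0$.* Add (11) for $(1,2)$ and $(1,3)$, and subtract it for $(2,3)$. The terms $I(a;s_2)$ and $I(a;s_3)$ cancel. Discarding nonpositive terms leaves

$$
\Gamma(a)\le I(s_1;s_2\mid a)+I(s_1;s_3\mid a)+I(s_2;s_3)+\Gamma(a\mid s_1,s_2)+\Gamma(a\mid s_1,s_3).
$$

*Case 3: $s_1,s_2,s_3$ all overlap $a$.* We have the identity

$$
\Gamma(s_1)=I(a;s_1)+\Gamma(s_1\mid a,s_2,s_3)+I(s_1;s_2,s_3\mid a).
$$

Applying (8) to its last term gives the required bound.

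Only Case 3 uses the last term of (10), and Proposition 1 removes that term when the plant is controllable. ∎

**Corollary 1.** For every $p\ge5$, we have $\mathcal K_p^{\rm c}\subsetneq\mathcal K_p\subsetneq\mathcal L_p$.

*Proof.* In the illustrative example, (6) gives

$$
I(a;s_1\mid b)=2,\qquad I(a;s_1)=1,\qquad\Gamma(s_2,s_3\mid a,b)=1.
$$

The other six terms on the right of (10) vanish. This index attains equality in (10) and violates the version for controllable plants.

Next, keep $V_a,V_{s_1},V_{s_2},V_{s_3}$, and replace $V_b$ by

$$
W_b=\langle e_3+e_4,\ e_1\rangle.
$$

This subspace is complementary to both $V_a$ and $V_{s_1}$. For the resulting rank function, (10) reads $2\le1$.

For $p>5$, append arbitrary sensors to both examples. ∎

The stopping rule in (3) is essential. Change the third row of $A$ in the example so that $e_3A=e_1$, and assign to each of the five sensors the space $\langle s,sA\rangle$. This produces exactly the second arrangement in the proof. Thus (10) fails for observability ranks with a common horizon of two.

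### 3.3 A law in each larger number of sensors

Let $\mathcal N=\{s_1,\dots,s_k\}$ with $k\ge3$. For a polymatroid $g$ on $\mathcal N$, define

$$
\alpha_j(g)=\sum_{i\ne j}g(s_i)-g(\mathcal N\setminus s_j),\qquad
\beta_j(g)=g(\mathcal N)-g(\mathcal N\setminus s_j),
$$

and let $\Delta(g)=\sum_{j=1}^k\big(\alpha_j(g)+\beta_j(g)\big)$. These expressions are nonnegative and linear in $g$. For subspaces, $\Delta(g)=0$ says that any $k-1$ of them are independent and span the remaining one.

**Theorem 2 (A law in $k+2$ sensors).** Let $k\ge3$, and let $a,b,s_1,\dots,s_k$ be sensors of any plant (2). Denote the restrictions of $\Gamma(\cdot)$ and $\Gamma(\cdot\mid a)$ to $\mathcal N$ by $g_0$ and $g_a$. Then

$$
I(a;s_1\mid b)\le I(a;s_1)+\Gamma(a\mid\mathcal N)+\Gamma(\mathcal N\mid a,b)+(k-2)\big(\Delta(g_0)+\Delta(g_a)\big).\tag{12}
$$

*Proof.* Again it suffices to bound $\Gamma(a)$ or $\Gamma(s_1)$ by the right side. For a polymatroid $g$ on $\mathcal N$, put

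$$
\epsilon_j=\alpha_j(g)-\beta_j(g)=\sum_{i\ne j}g(s_i)-g(\mathcal N).
$$

Direct expansion gives $g(\mathcal N)-(k-1)g(s_j)=(k-2)\epsilon_j-\sum_{i\ne j}\epsilon_i$. Hence

$$
\big|g(\mathcal N)-(k-1)g(s_j)\big|\le(k-2)\Delta(g).\tag{13}
$$

Suppose that some $s_j$ does not overlap $a$. Then $g_0(s_j)=g_a(s_j)$. Applying (13) to both functions yields

$$
\Gamma(a)=\Gamma(a\mid\mathcal N)+g_0(\mathcal N)-g_a(\mathcal N)\le\Gamma(a\mid\mathcal N)+(k-2)\big(\Delta(g_0)+\Delta(g_a)\big).
$$

Suppose instead that every $s_j$ overlaps $a$, and let $\mathcal R=\{s_3,\dots,s_k\}$. By (8),

$$
\begin{aligned}
\Gamma(s_1\mid a)&=\beta_1(g_a)+I(s_1;s_2,\mathcal R\mid a)\\
&\le\beta_1(g_a)+I(s_1;s_2\mid a)+I(s_1;\mathcal R\mid a)+\Gamma(\mathcal N\mid a,b).
\end{aligned}
$$

Subadditivity gives $I(s_1;s_2\mid a)\le\alpha_3(g_a)$ and $I(s_1;\mathcal R\mid a)\le\alpha_2(g_a)$. Therefore

$$
\Gamma(s_1)\le I(a;s_1)+\Delta(g_a)+\Gamma(\mathcal N\mid a,b).
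$$

This completes the proof. ∎

## 4 Realization of set functions as user information indices

To show that these laws need all their sensors, we construct plants with prescribed indices.

### 4.1 Chains of integrators

Consider the controllable plant $\xi^{(n)}=u$. Let $P_n$ be the space of real polynomials in $z$ of degree less than $n$. Identify the output $f(d/dt)\xi$ with $f\in P_n$. For $f\ne0$,

$$
\gamma(f)=n-\deg f,\qquad V_f=\{h\in P_n:\ f\text{ divides }h\}.\tag{14}
$$

**Lemma 3.**

a) Given finitely many subspaces $W\subseteq P_n$ and an integer $1\le\gamma\le n$, there is a sensor $f$ of relative degree $\gamma$ such that $\dim(W+V_f)=\min\{n,\dim W+\gamma\}$ for each of them.

b) If $g$ is the index of a controllable plant on a nonempty set $E\subseteq\{1,\dots,p\}$, then $J\mapsto g(J\cap E)$ belongs to $\mathcal K_p^{\rm c}$.

c) For integers $0\le\gamma_i\le n$, the function $J\mapsto\min\{n,\sum_{i\in J}\gamma_i\}$ belongs to $\mathcal K_p^{\rm c}$.

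Appendix C contains the proof.

### 4.2 At most four sensors

**Theorem 3 (No additional law below five sensors).**

a) Every integer-valued polymatroid on three elements with positive singleton values is the index of three sensors on a chain of integrators.

b) For $p\le4$, we have $\mathcal K_p^{\rm c}=\mathcal K_p=\mathcal L_p$.

*Proof.* a) Let $n=g(1,2,3)$. Choose six pairwise disjoint sets of real numbers with sizes

$$
|D_{ij}|=n-g(i,j),\qquad |D_i'|=g(i,j)+g(i,l)-g(i)-n,
$$

where $\{i,j,l\}=\{1,2,3\}$ and $D_{ij}=D_{ji}$. These sizes are nonnegative by monotonicity and submodularity. The set $D_i=D_i'\cup D_{ij}\cup D_{il}$ has $n-g(i)$ elements. Let $f_i\in P_n$ be the monic polynomial whose roots are these elements.

By (14), $\Gamma(f_i)=g(i)$, and the annihilator of $V_{f_i}$ is spanned by the evaluations at points of $D_i$. Evaluations at up to $n$ distinct points are independent on $P_n$. Since

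$$
|D_i\cup D_j|=n-g(i)-g(j)+g(i,j)\le n,
$$

the annihilator of $V_{f_i}+V_{f_j}$ is spanned by the evaluations at $D_{ij}$. Thus $\Gamma(f_i,f_j)=g(i,j)$. Finally, $D_{12}$ and $D_3$ are disjoint and have $2n-g(1,2)-g(3)\le n$ elements in total. The three annihilators therefore intersect in zero, so $\Gamma(f_1,f_2,f_3)=n$.

b) By restriction, it suffices to treat $p=4$. Appendix A recalls the generators of $\mathcal L_4$. Eight of them have the form in Lemma 3c. The others are rank functions of lists of real vectors. For $A=0$ and $B=I$, every sensor has $V_s=\langle s\rangle$, so these rank functions also belong to $\mathcal K_4^{\rm c}$. Zero vectors are handled by Lemma 3b. ∎

Corollary 1 and Theorem 3 solve Problem 1: both inclusions in (5) first become strict at $p=5$.

### 4.3 Independence from laws in fewer sensors

**Theorem 4 (Irreducibility).** Let $p=k+2\ge5$. There is a rank function $\rho$ of $p$ real subspaces that violates (12), although every restriction of $\rho$ to $p-1$ elements belongs to $\mathcal K_{p-1}^{\rm c}$. Consequently, (12) does not follow from all linear rank inequalities together with all laws in fewer than $p$ sensors.

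*Proof.* Put $q=k-1\ge2$. Choose $u_1,\dots,u_k\in\mathbb R^q$ such that any $q$ of them are independent. In $\mathbb R^q\oplus\mathbb R^q$, let

$$
W_{s_i}=\langle(u_i,0),(0,u_i)\rangle,\qquad W_a=\mathbb R^q\oplus0.
$$

Let $W_b$ be a $q$-dimensional subspace in general position with respect to all sums of these subspaces. For $\mathcal P\subseteq\mathcal N$ and $j=\min\{|\mathcal P|,q\}$, the rank function is

$$
\rho(\mathcal P)=2j,\quad\rho(a,\mathcal P)=q+j,\quad\rho(b,\mathcal P)=\min\{2q,q+2j\},\quad\rho(a,b,\mathcal P)=2q.\tag{15}
$$

Here $I(a;s_1\mid b)=2$ and $I(a;s_1)=1$, while every other term on the right of (12) is zero. So $\rho$ violates (12). There are three kinds of restriction to check.

*Deleting $a$.* The restriction has the form in Lemma 3c, with $n=2q$, weight $2$ on each $s_i$, and weight $q$ on $b$.

*Deleting $b$.* The restriction is a sum of two functions of that form. Both have $n=q$ and weight $1$ on each $s_i$. The weight of $a$ is $q$ in one and $0$ in the other.

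*Deleting one $s_i$.* By symmetry of (15), we may delete $s_k$. On a chain of $2q$ integrators, set

$$
h=\prod_{i=1}^q(z^2-i^2),\qquad f_a=\prod_{i=1}^q(z-i),\qquad f_i=\frac{h}{z^2-i^2}\quad(1\le i\le q).
$$

The $2q$ polynomials $h/(z\pm i)$ form a basis of $P_{2q}$, by Lagrange interpolation. By (14),

$$
V_{f_i}=\Big\langle\frac{h}{z-i},\frac{h}{z+i}\Big\rangle,\qquad V_{f_a}=\Big\langle\frac{h}{z+1},\dots,\frac{h}{z+q}\Big\rangle.
$$

These sensors realize the first two formulas of (15) for $\mathcal P\subseteq\{s_1,\dots,s_q\}$. Apply Lemma 3a with $\gamma=q$ to all sums of these spaces. The resulting sensor $f_b$ realizes the other two formulas. ∎

This answers Problem 2 in the negative. Table 2 collects the results.

| Number of sensors | Description | Source |
|---|---|---|
| $3$ | Every integer polymatroid with positive singleton values is an index | Theorem 3a |
| $4$ | The laws are generated by the polymatroid and Ingleton inequalities | Theorem 3b |
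| $5$ | Dynamics adds a law, and controllability adds a further inequality | Theorem 1, Corollary 1 |
| each $p\ge5$ | Some law is independent of all linear rank inequalities and smaller laws | Theorems 2 and 4 |

*Table 2: Linear laws of the user information index.*

### 4.4 Conditioning on a fixed interface

A linear rank inequality remains valid when every term is conditioned on an additional family of subspaces. The laws above do not have this property. In fact, a law that has it must be a linear rank inequality.

**Proposition 2.** Every rank function of real subspaces $W_1,\dots,W_p$ equals $\Gamma(\cdot\mid\mathcal P)$ for some controllable plant, $p$ sensors, and an additional finite set of sensors $\mathcal P$.

*Proof.* Take $p$ independently actuated integrator chains, of lengths $\max\{1,\dim W_i\}$. Let $s_i$ measure the state farthest from the input in chain $i$. Add one more actuated integrator, measured by $e$. The space of rows is then $\bigoplus_iV_{s_i}\oplus\langle e\rangle$.

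Choose a linear map $\pi$ that sends each $V_{s_i}$ onto $W_i$ and sends $e$ to zero. Take a basis of $\ker\pi$ containing $e$, and add $e$ to each member annihilated by $B$. The resulting basis $\mathcal P$ consists of sensors of relative degree one. Hence $\sum_{s\in\mathcal P}V_s=\ker\pi$, which proves the claim. ∎

## 5 Application: User-interface design from pairwise evaluations

Equation (9) can determine an optimal interface from very few values of the index. Consider a catalogue $\{a,s_1,\dots,s_k\}$ with $k\ge2$ and task $\{a\}$. Suppose that we know only

$$
\Gamma(a)=\Gamma(s_i)=2,\qquad\Gamma(a,s_i)=3,\qquad\Gamma(s_i,s_j)=4\quad(i\ne j).\tag{16}
$$

For arbitrary subspaces, these data are compatible with a total dimension of four. Take $W_a=\mathbb R^2\oplus0$ and $W_{s_i}=\langle(u_i,0),(0,u_i)\rangle$, with pairwise independent $u_i\in\mathbb R^2$. No argument valid for all subspaces can therefore exclude the possibility that two displays suffice at every trust level. For a controllable plant, the same data determine the entire index.

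**Proposition 3.** Suppose that the plant is controllable and (16) holds. Then, for $\mathcal P\subseteq\{s_1,\dots,s_k\}$,

$$
\Gamma(a,\mathcal P)=2+|\mathcal P|,\qquad\text{and}\qquad\Gamma(\mathcal P)=2+|\mathcal P|\ \text{ if }|\mathcal P|\ge2.
$$

For $4\le k_{\rm trust}\le k+2$, the optimal solutions of (4) are exactly the subsets of $\{s_1,\dots,s_k\}$ of size $k_{\rm trust}-2$.

*Proof.* Each $s_i$ overlaps $a$, and $\deg\mu_{s_i}=\Gamma(s_i\mid a)=1$. Since $\Gamma(s_i,s_j\mid a)\ge2$, equation (9) shows that these monic linear polynomials are distinct. Applying (9) again gives the first formula.

In particular, $\Gamma(a,s_i,s_j)=4=\Gamma(s_i,s_j)$. Thus any two of the $s_i$ provide situation awareness, which gives the second formula. Finally, every interface satisfies $\Gamma(\mathcal S)\le2+|\mathcal S\setminus\{a\}|$, so every feasible interface contains at least $k_{\rm trust}-2$ of the $s_i$. ∎

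At the lowest level of trust, $k_{\rm trust}=k+2$, the operator therefore needs $k$ displays.

The data (16) occur for every $k\ge2$. On a chain of $k+2$ integrators, take

$$
f_a=\prod_{i=1}^k(z-i),\qquad f_i=f_a\,\frac{z+i}{z-i}.
$$

Then $V_{f_i}=\langle f_i,(z+i)f_a\rangle$. Any two of the polynomials $(z+i)f_a$ span $V_{f_a}$. The $f_i$ are independent modulo $V_{f_a}$, as evaluation at $1,\dots,k$ shows.

## 6 Conclusion

The user information index satisfies linear inequalities that arise from the plant dynamics and fail for general subspaces. They begin at exactly five sensors, which is also where linear inequalities first distinguish controllable plants from arbitrary ones. An independent law appears at every larger number of sensors. All the laws obtained here come from the invariance forced when two derivative chains overlap. We have not determined the complete list of laws for five sensors, and we leave open whether $\mathcal K_5$ is polyhedral.

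## Appendix

### A. Rank functions of four subspaces

We use the following result of [5], whose extreme rays also appear in [6]. The cone $\mathcal L_4$ consists of the polymatroids that satisfy Ingleton's inequality

$$
I(1;2)\le I(1;2\mid3)+I(1;2\mid4)+I(3;4)
$$

and its permutations. It has 35 extreme rays. Twenty-seven are generated by rank functions of matroids on four elements, all representable over $\mathbb R$. The other eight are generated by

$$
J\mapsto\min\{n,\ |J|+|J\cap\{i\}|\},\qquad n\in\{2,3\},\quad i\in\{1,2,3,4\}.
$$

### B. Proof of Lemma 2

The argument uses Dedekind's classical observation that a failure of distributivity produces a subquotient with two isomorphic summands.

Write $X_{ij}=X_i\cap X_j$, and let

$$
R=\{(r_1,r_2,r_3)\in X_1\oplus X_2\oplus X_3:\ r_1+r_2+r_3=0\}.
$$

Let $R_0$ be the span of the triples in $R$ that have a zero entry. The operator acts entrywise on $R$ and preserves $R_0$, so it acts on $N=R/R_0$.

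Projection to the first entry gives

$$
\dim R=\dim\big(X_1\cap(X_2+X_3)\big)+\dim X_{23}.
$$

Also, $\dim R_0\le\dim X_{12}+\dim X_{13}+\dim X_{23}$. It is therefore enough to prove

$$
\dim N\le\dim\frac{X_2+X_3+Z}{Z}.\tag{17}
$$

Put $Y=X_{12}+X_{13}+X_{23}$, and define

$$
\phi:N\oplus N\to(X_2+X_3)/Y,\qquad\phi([r],[r'])=[r_2+r_3'].
$$

Every entry of a triple in $R_0$ lies in $Y$, so $\phi$ is well defined. It commutes with the operator.

To see that $\phi$ is injective, suppose that $r_2+r_3'=y_{12}+y_{13}+y_{23}$ with $y_{ij}\in X_{ij}$. Then

$$
v=r_2-y_{12}=y_{13}+y_{23}-r_3'
$$

lies in $X_{23}$. Subtracting $(-y_{12},y_{12},0)$ and $(0,v,-v)$ from $r$ makes its second entry zero. Hence $r\in R_0$. Exchanging the indices $2$ and $3$ gives $r'\in R_0$.

Let $T\subseteq X_2+X_3$ be the preimage of the range of $\phi$. It is invariant, and $T/Y\cong N\oplus N$. The space $T\cap Z$ is cyclic, and so is its image in $T/Y$. The characteristic polynomial of the operator on $N$ annihilates this image. Its dimension is thus at most $\dim N$, so its codimension in $T/Y$ is at least $\dim N$. Consequently,

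$$
\dim N\le\dim\frac{T}{(T\cap Z)+Y}\le\dim\frac{T}{T\cap Z}=\dim\frac{T+Z}{Z}.
$$

Since $T\subseteq X_2+X_3$, this proves (17). ∎

### C. Proof of Lemma 3

a) Choose $n-\gamma$ distinct real roots of $f$, one at a time. At each step, consider in each $W$ the subspace of polynomials that vanish at the roots already chosen. If this subspace is nonzero, it has finitely many common roots. Choose the next root outside all these finite sets. Each nonzero subspace then loses exactly one dimension. By (14),

$$
\dim(W\cap V_f)=\max\{0,\dim W-(n-\gamma)\},
$$

which is equivalent to the assertion.

b) For an integer $\ell\ge1$, replace the plant by $x^{(\ell)}=Ax+Bu$, with state $(x,\dot x,\dots,x^{(\ell-1)})$. A left eigenvector of this plant that annihilates its input matrix would give a row $r\ne0$ with $rA=\lambda^\ell r$ and $rB=0$. The new plant is therefore controllable.

The output $sx$ now has relative degree $\ell\gamma(s)$, and its derivative space is the direct sum of $\ell$ copies of $V_s$. The index on $E$ becomes $\ell g$. Assign to each label outside $E$ any sensor of relative degree one. The resulting index differs from $\ell g(J\cap E)$ by at most $p$ on every set $J$. Divide by $\ell$ and let $\ell\to\infty$.

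c) If all weights are zero, there is nothing to prove. Otherwise, choose the sensors with positive weight successively on a chain of $n$ integrators. At each step, apply a) to all sums of the earlier spaces. Then apply b) to the labels of weight zero. ∎
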